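\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\calo}{\mathcal{O}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\AXO}{\mathbf{AX}_{\calo}}
\newcommand{\EI}[1]{\lceil #1\rceil}
\newcommand{\LI}[1]{\lfloor #1\rfloor}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\test}[2]{[#1\doteq #2]}
\newcommand{\ite}{\mathsf{if}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\dsep}{\mathit{dsep}}
\newcommand{\fair}{\mathit{fair}}
\newcommand{\sER}{\mathsf{succ}\exists\mathbb{R}}
\newcommand{\ax}[1]{\textsc{#1}}
\newcommand{\PAR}[1]{\smallskip\noindent\textbf{#1.} }
\renewcommand{\phi}{\varphi}

\begin{document}
\title{A Sound and Complete Axiomatization of Statistical Causality Language over Countable Data Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complete Axiomatization of Statistical Causality Language}
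\institute{}
\maketitle

\begin{abstract}
\emph{Statistical Causality Language} (StaCL) is a modal logic of interventions and equalities between distributions, introduced by Kawamoto, Sato, and Suenaga. They stated a soundness theorem and left completeness and decidability open. We settle both questions for every countable data domain with at least two values, under the conventions that distinct symbols use independent randomness and that conditioning on a null event yields the undefined value. We give a sound and complete deductive system for a conservative extension of StaCL that has no terms for probabilities or arithmetic. Over a finite domain, the system is finitary, and satisfiability is complete for the succinct existential theory of the reals. Over an infinite domain, one rule has countably many premises. This cannot be avoided, since we prove that validity is then $\Pi^1_1$-complete.
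\end{abstract}

\section{Introduction}
\label{sec:intro}

A causal conclusion drawn from data rests on assumptions about how the data were generated. To make these assumptions checkable, Kawamoto, Sato, and Suenaga~\cite{KSS} introduced \emph{statistical causality language} (StaCL). Its terms denote distributions built from unknown randomized functions, its modalities denote interventions, and its causal predicates describe a causal diagram. The correctness of a method such as the backdoor adjustment then becomes the validity of a formula.

The main theorem of~\cite{KSS} asserts that their deductive systems $\mathbf{AX}$ and $\mathbf{AX^{CP}}$ are \emph{sound}: $\Gamma\vdash_g\phi$ implies $\Gamma\models_g\phi$, where the \emph{data generator} $g$ specifies how each variable is computed. The converse implication and the design of a decision procedure are left open there. Without them, a failure to derive a specification does not tell us whether the specification is wrong.

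We solve both problems for countable data domains. The main obstacle is that the validities of StaCL depend on nonlinear facts about real numbers, whereas its formulas have no sums, products, or inequalities of probabilities. Over an infinite domain, they also depend on countable additivity.

\PAR{Contributions}
Let $\calo$ be a countable data domain with at least two values. For the semantics made precise in Section~\ref{sec:language}, we prove the following.
\begin{itemize}
\item We give a system $\AXO$ such that $\Gamma\vdash_g\phi$ \emph{if and only if} $\Gamma\models_g\phi$, for every finite acyclic generator $g$ and finite $\Gamma$ (Theorem~\ref{thm:main}). It covers randomized function symbols, conditional variables, causal predicates, and nested eager and lazy interventions. Derivations may use names for data values, a case operator, and auxiliary symbols. They are finite if $\calo$ is finite, and countably branching otherwise.
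\item For finite $\calo$, satisfiability is complete for the class $\sER$ of~\cite{ZBL} (Theorem~\ref{thm:finite}). Hence validity is decidable in exponential space, both for a given generator and for all generators on a given set of variables.
\item For infinite $\calo$, validity is $\Pi^1_1$-complete, already for Horn formulas of the original language (Theorem~\ref{thm:infinite}). Thus an effective finitary sound and complete system exists exactly when $\calo$ is finite.
\end{itemize}
Two axioms of~\cite{KSS} are invalid as printed (Remark~\ref{rem:unsound}), so our theorem also repairs the soundness direction.

\PAR{Related Work}
Fagin, Halpern, and Megiddo~\cite{FHM} and Ibeling and Icard~\cite{II} axiomatize probabilistic and causal languages that have explicit arithmetic on probabilities. Barbero and Virtema~\cite{BV} give an infinitary system for probabilistic interventionist counterfactuals. Ibeling, Icard, and Moss\'e~\cite{IIM} study axiomatizations of languages with summation. These systems reason with numerical probability statements. Ours reasons with equalities in distribution between terms that compose unknown random functions, whose range may be infinite.

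Our axioms for events draw on qualitative probability. The additivity axiom is a form of de Finetti's~\cite{dF}, and independence was studied as a qualitative primitive by Luce and Narens~\cite{LN}. The use of fresh fair coins to obtain cancellation laws is the \emph{polarization} method of Kraft, Pratt, and Seidenberg~\cite{KPS}, which Burgess~\cite{Bur} turned into a proof rule; see also~\cite{IIMM}. Step~2 in the proof of Proposition~\ref{prop:ring} is this argument. Infinitary Archimedean rules, and the Henkin constructions that go with them, are standard in probability logic~\cite{ORM}. Complete equational theories are known for Boolean probabilistic programs whose coins have specified biases~\cite{PTSZ,BC}. In StaCL the distributions are unknown, and equations may be assumed or negated.

Concerning complexity, van der Zander, Bl\"aser, and Li\'skiewicz~\cite{ZBL} introduced $\sER$ for causal languages with summation. We use their complete problem and the machine characterization in~\cite{BDLZ}. Conditional independence implication is undecidable~\cite{Li,KY}, which excludes recursive axiomatizations of summation languages over unbounded finite ranges~\cite{IIM}. High undecidability is known for first-order probability logics~\cite{AH}; our lower bound uses no quantifiers. Finally, Freni, Henckel, and Weichwald~\cite{FHW} study whether a given formula identifies an interventional distribution. Our decision problem allows arbitrary Boolean combinations of distributional hypotheses.

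\section{Illustrating Example}
\label{sec:example}

The following example shows the kind of reasoning that a complete system must support.

\begin{example}[Effect through a mediator]
A treatment $x$ influences an outcome $y$ only through a mediator $z$. We model this by $g(x)=c$, $g(z)=f_1(x)$, and $g(y)=f_2(z)$. Suppose that switching $x$ from $0$ to $1$ does not change the distribution of $y$. The next formula concludes that one of the two links has no effect:
\begin{multline}
\label{eq:chain}
\EI{0/x}(c_0=y\land c_1=z)\ \land\ \EI{1/x}(c_0=y)\ \land\ \EI{0/z}(c_2=y)\\
\to\ \EI{1/x}(c_1=z)\ \lor\ \EI{1/z}(c_2=y).
\end{multline}
Here $\EI{0/x}$ is the intervention that sets $x$ to $0$, and $=$ is equality in distribution.

Let $\calo=\{0,1\}$, and let $p_i$ and $q_i$ be the probabilities that $f_1(i)$ and $f_2(i)$ return $1$. The effect of $x$ on $y$ is $(p_1-p_0)(q_1-q_0)$, so \eqref{eq:chain} is valid. With a third value it is invalid: take $f_1(0)=0$ and $f_1(1)=2$, let $f_2$ be the indicator of $1$, and let $c_0,c_1,c_2$ denote $0$.
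\end{example}

\PAR{Overview of the Framework}
The example requires differences and products of probabilities. We obtain both from fresh coins. Given two events, we intersect the more likely one with a coin so that it becomes as likely as the other. The part that is removed has the difference as its probability. Products arise by intersecting independent copies of events.

We show that a maximal consistent set with enough coins determines an ordered ring of probabilities. For finite $\calo$, Tarski's theorem turns these into real numbers. For infinite $\calo$, two further principles embed the ring in $\mathbb{R}$ and make the distributions countably additive.

\section{Language and Kripke Model}
\label{sec:language}

In this section, we recall StaCL~\cite{KSS} and fix our conventions. The domain $\calo$ is either $\{0,\dots,n\}$ with $n\ge1$, or $\mathbb{N}$. We put $\calo_\bot=\calo\cup\{\bot\}$, where $\bot$ is the undefined value. We also write $\bot$ for a tuple of undefined values.

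\PAR{Symbols and Terms}
A \emph{symbol} $s$ has an input dimension $k\ge0$ and an output dimension $l\ge1$. It is a \emph{constant} if $k=0$. Each symbol is \emph{deterministic}, \emph{probabilistic}, or \emph{auxiliary}, and there is a countably infinite supply for each kind and pair of dimensions. Each $o\in\calo_\bot$ also serves as a \emph{name} for itself; names are not symbols.

We fix a finite nonempty set of \emph{causal variables}. We write $\vec d$ for a tuple of one-dimensional deterministic constants or names from $\calo$. A \emph{conditional variable} $\kappa=\vec y|_{\vec z,\vec x=\vec d}$ has input dimension $|\vec z|$ and output dimension $|\vec y|$. The variable tuples may overlap, and $\vec z$ and $\vec x$ may be empty. The \emph{terms} are
\[
u::=x\mid s(u)\mid\kappa(u)\mid\tup{u,\dots,u}\mid u{\downarrow}_I\mid o\mid\ite(u,u,u,u),
\]
with matching dimensions. Tuples are flattened, $c$ abbreviates $c(\tup{})$, and ${\downarrow}_I$ projects onto the list $I$ of coordinates. The term $\ite(u_1,u_2,u_3,u_4)$ has the value of $u_3$ if $u_1$ and $u_2$ have the same value, and that of $u_4$ otherwise. A term is \emph{ground} if it contains no causal or conditional variable.

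\PAR{Data Generators and Interventions}
A \emph{data generator} $g$ assigns to each variable a name, a constant, or a term $f(v_1,\dots,v_k)$ whose arguments are variables, names, or constants. Its symbols are non-auxiliary and have output dimension one. Each probabilistic symbol occurs at most once in $g$. The \emph{diagram} of $g$ has the variables as nodes and an arrow $x\to y$ whenever $x$ occurs in $g(y)$. We require it to be acyclic. For $u$ without conditional variables, $u^g$ is the ground term obtained by repeatedly replacing each $x$ with $g(x)$.

An \emph{intervention} $\iota$ is eager, $\EI{\vec d/\vec x}$, or lazy, $\LI{\vec d/\vec x}$, where $\vec x$ has no repetitions. The generator $g\EI{\vec d/\vec x}$ redefines each $g(x_i)$ as $d_i$. The generator $g\LI{\vec d/\vec x}$ substitutes $\vec d$ for $\vec x$ in every $g(y)$. For a string $\pi$ of interventions, $g\pi$ is obtained by applying them from left to right.

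\PAR{Possible Worlds}
A \emph{table} for $s$ is a map $\calo^k\to\calo^l$, or a map $\calo^k\to\calo_\bot^l$ if $s$ is auxiliary. Let $T_s$ be the set of tables for $s$, and let $\Omega=\prod_sT_s$, with the product $\sigma$-algebras. Each $\omega\in\Omega$ gives a value to every ground term, where a symbol returns $\bot$ on any input containing $\bot$.

An \emph{interpretation} $\xi$ assigns to each $s$ a probability measure $\mu_s$ on $T_s$, which is a point mass if $s$ is deterministic. We write $\mu$ for the product measure on $\Omega$. A \emph{world} is a pair $(g,\xi)$.

For $\kappa=\vec y|_{\vec z,\vec x=\vec d}$ and $o\in\calo^{|\vec z|}$, the \emph{row} of $\kappa$ at $o$ is the distribution of $\vec y^{\,g}$ conditioned on $\tup{\vec z,\vec x}^g$ having the value of $\tup{o,\vec d}$. If this condition has probability zero, or if the input contains $\bot$, the row is the point mass at $\bot$. To obtain the \emph{distribution of a term}, we draw $\omega$ from $\mu$ and evaluate the term from the leaves up. A variable $x$ receives the value of $x^g$. At each occurrence of a conditional variable, we make a new independent draw from the relevant row.

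\PAR{Syntax and Semantics of Formulas}
The \emph{atoms} $\alpha$ and the formulas $\phi$ are
\begin{align*}
\alpha&::=\mathtt{true}\mid u=v\mid f=f'\mid\pos(u)\mid\eta(u_1,\dots,u_n)\mid\chi(\vec x_1,\dots,\vec x_n),\\
\phi&::=\alpha\mid\neg\phi\mid\phi\land\phi\mid\iota\phi.
\end{align*}
The atom $u=v$ holds if $u$ and $v$ have the same distribution. In the \emph{kernel equation} $f=f'$, each side is a symbol or a conditional variable; it holds if $f(o)=f'(o)$ holds for all $o\in\calo^k$. The atom $\pos(u)$ holds if $u$ takes every value in $\calo^{\dim u}$ with positive probability. A \emph{causal predicate} $\chi$ is one of the properties $\dsep$, $\mathit{pa}$, $\mathit{nanc}$, etc.\ of the diagram defined in~\cite{KSS}; all are decidable in polynomial time. Any other predicate $\eta$ is interpreted by a \emph{valuation} $\calv$ as a set of tuples of distributions. Finally, $\iota\phi$ holds in $(g,\xi)$ if $\phi$ holds in $(g\iota,\xi)$.

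A Kripke model consists of all worlds together with a valuation. For finite $\Gamma$, we write $\Gamma\models_g\phi$ if $\bigwedge\Gamma\to\phi$ holds in $(g,\xi)$ for all $\xi$ and $\calv$. We call $\mathtt{true}$, $u=v$, $\pos(u)$, and $\eta(u_1,\dots,u_n)$ \emph{term atoms}. A \emph{ground atom} is a term atom whose terms are ground.

\PAR{Relation to the Original Definitions}
We have added names for values in $\calo$, the operator $\ite$, auxiliary symbols, and predicates applied to arbitrary terms. A formula that uses none of these is \emph{original}. The additions do not affect the truth of original formulas. We omit the symbols $c^{(g,\vec x)}$ and $f^{(g,\kappa)}$, which~\cite{KSS} introduces for use in derivations. A conditional variable that also returns its input, as in~\cite{KSS}, is obtained by including $\vec z$ in $\vec y$.

We take the independence of distinct symbols from \cite[Appendix~A.1]{KSS}; the factorization along the diagram relies on it. Our lazy interventions follow \cite[Fig.~3]{KSS}. Null conditioning events and repeated occurrences of a conditional variable are not treated in~\cite{KSS}, and the conventions above for them are ours.

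\section{Complete Axioms for StaCL}
\label{sec:axioms}

We first explain why we do not simply add axioms to $\mathbf{AX^{CP}}$.

\begin{remark}
\label{rem:unsound}
The axiom $\ax{Dsep}_{\ax{EI}}$ of~\cite{KSS} is $\EI{d/z}\dsep(x,y,z)\leftrightarrow\dsep(x,y,z)$. In the diagram $x\to z\leftarrow y$, its left side is true and its right side is false. The substitution axiom \ax{Eq2} has the instance $x=y\to(\EI{d/x}(x=d)\to\EI{d/x}(y=d))$, which fails when $x$ and $y$ are generated by two independent fair bits. Neither counterexample involves conditional variables.
\end{remark}

\PAR{Events}
For ground $u$ and $v$, let $\test{u}{v}$ be $\ite(u,v,1,0)$. An \emph{event} is such a term, or $0$, or $1$. We use $A,B,C,D$ for events. We define $\overline A$ as $\test{A}{0}$, $A\sqcap B$ as $\test{\tup{A,B}}{\tup{1,1}}$, and $A\sqcup B$ by De Morgan's law. For a finite set $W$ of values, $[u\notin W]$ is the corresponding Boolean combination. The formula $A=B$ says that $A$ and $B$ are equally likely.

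For a one-dimensional probabilistic constant $b$, the \emph{coin} $\hat b$ is $\test{b}{1}$, and $\fair(b)$ is the formula $\hat b=\overline{\hat b}$.

\PAR{Axioms of $\AXO$}
For every $g$, the system has the propositional tautologies, modus ponens, and three groups of principles. The first group concerns interventions and variables. \ax{DG}, \ax{Distr}, and the equational case of \ax{Rigid} come from~\cite{KSS}.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\quad}l}
\ax{DG}&\text{from }\vdash_{g\iota}\phi\text{ infer }\vdash_g\iota\phi\\
\ax{Distr}&\iota\neg\phi\leftrightarrow\neg\iota\phi,\qquad\iota(\phi\land\psi)\leftrightarrow(\iota\phi\land\iota\psi)\\
\ax{Rigid}&\iota\alpha\leftrightarrow\alpha\quad\text{for a ground atom }\alpha\\
\ax{Graph}&\text{each causal atom or negated causal atom true of the diagram of }g\\
\ax{Unfold}&\alpha\leftrightarrow\alpha^g\quad\text{for a term atom $\alpha$ without conditional variables}\\
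\ax{Subst}&h=\kappa\to(\alpha\leftrightarrow\alpha')\\
\ax{Bayes}&h=\kappa\to\big((E_o=0\to h(o)=\bot)\\
&\hspace{5em}{}\land\test{h(o)}{o'}\sqcap E_o=\test{\vec y^{\,g}}{o'}\sqcap E_o\big)
\end{array}
\]
Here $h$ is auxiliary. In \ax{Subst}, $\alpha$ is a term atom not containing $h$, and $\alpha'$ replaces one occurrence of $\kappa$ with $h$. In \ax{Bayes}, $\kappa=\vec y|_{\vec z,\vec x=\vec d}$, $o\in\calo^{|\vec z|}$, $o'\in\calo_\bot^{|\vec y|}$, and $E_o$ is $\test{\tup{\vec z,\vec x}^g}{\tup{o,\vec d}}$.

The second group concerns distributions. Its terms $u,v,u_i,v_i$ are ground.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\quad}l}
\ax{Ext}&u=v\to\test{u}{o}=\test{v}{o}\quad(o\in\calo_\bot^{\dim u})\\
\ax{Pos}&\pos(u)\to\test{u}{o}\neq0\quad(o\in\calo^{\dim u})\\
\ax{Fun}&f=f'\to f(o)=f'(o)\quad(o\in\calo^k)\\
\ax{Cong}&\big(\bigwedge_iu_i=v_i\big)\to\big(\eta(u_1,\dots,u_n)\leftrightarrow\eta(v_1,\dots,v_n)\big)
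\end{array}
\]
The third group concerns events.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\quad}l}
\ax{Taut}&A=B\quad\text{if $A$ and $B$ have the same value at every }\omega\in\Omega\\
\ax{Eq}&(A=B\land A=C)\to B=C\\
\ax{NonTriv}&0\neq1\\
\ax{Null}&A\sqcup B=0\to A=0\\
\ax{Add}&(A\sqcap C=0\land B\sqcap D=0\land C=D)\\
&\qquad\to(A=B\leftrightarrow A\sqcup C=B\sqcup D)\\
\ax{Ind}&A\sqcap C=B\sqcap C\leftrightarrow(A=B\lor C=0)\\
&\qquad\text{if no symbol of $C$ occurs in $A$ or $B$}
\end{array}
\]
The side condition of \ax{Taut} does not involve probabilities. For finite $\calo$, it is a truth-table check.

\PAR{The Rule of Cases}
The last rule is
\[
\ax{Cases}\qquad
\frac{\vdash_g(\pi\theta)\to\phi\quad\text{for every }\theta\in\Theta}{\vdash_g\phi},
\]
where $\pi$ is a possibly empty string of interventions and $\Theta$ is one of the following \emph{families}.
\[
\renewcommand{\arraystretch}{1.3}
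\begin{array}{l@{\quad}l}
\text{(F1)}&\{u=v\}\cup\{\test{u}{o}\neq\test{v}{o}: o\in\calo_\bot^{\dim u}\}\\
\text{(F2)}&\{\pos(u)\}\cup\{\test{u}{o}=0: o\in\calo^{\dim u}\}\\
\text{(F3)}&\{f=f'\}\cup\{f(o)\neq f'(o): o\in\calo^k\}\\
\text{(F4)}&\{s(o)=o': o'\in\calo^l\}\quad\text{for deterministic $s$ and }o\in\calo^k\\
\text{(F5)}&\{h=\kappa\}\quad\text{for auxiliary }h\\
\text{(F6)}&\{\fair(b)\}\\
\text{(F7)}&\{A\sqcap\hat b=B,\ \ B\sqcap\hat b=A\}\\
\text{(F8)}&\{A=0\}\cup\{\bigwedge_{i\le n}\fair(b_i)\land A\sqcap\hat b=\hat b_1\sqcap\dots\sqcap\hat b_n: n\ge1\}\\
\text{(F9)}&\{A=0\}\cup\{A\sqcap\hat b=[u\notin W]: W\subseteq\calo_\bot^{\dim u}\text{ finite}\}
\end{array}
\]
The terms $u,v$ are ground. The symbols $h,b,b_1,b_2,\dots$ must be \emph{fresh}: they do not occur in $g$, $\phi$, $A$, $B$, or $u$. In (F8), $b_1,b_2,\dots$ are the successors of $b$ in a fixed enumeration of the one-dimensional probabilistic constants.

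Families (F8) and (F9) are included \emph{only if $\calo$ is infinite}. They say that no event has infinitesimal positive probability and that no mass escapes to infinity. For finite $\calo$, all remaining families are finite.

\PAR{Properties of the Axiomatization}
A derivation is a well-founded tree of judgments. For finite $\Gamma$, we write $\Gamma\vdash_g\phi$ if $\vdash_g\bigwedge\Gamma\to\phi$ has a derivation in $\AXO$.

\begin{theorem}[Soundness and completeness]
\label{thm:main}
Let $\calo$ be countable with $|\calo|\ge2$. For every data generator $g$, finite set $\Gamma$ of formulas, and formula $\phi$,
\[
\Gamma\vdash_g\phi\quad\text{iff}\quad\Gamma\models_g\phi.
\]
If $\calo$ is finite, derivations are finite and can be checked effectively.
\end{theorem}

Appendices~\ref{app:sound} and~\ref{app:complete} contain the proof. In particular, $\AXO$ derives every valid instance of the axioms of~\cite{KSS} and of the do-calculus rules~\cite{Pearl} as formalized there. It derives \eqref{eq:chain} exactly when $|\calo|=2$. Some of our axioms inspect $g$, which is necessary because $\models_g$ depends on $g$.

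\section{Deciding Statistical Causality}
\label{sec:decide}

We consider two decision problems for a fixed domain $\calo$. In the \emph{local} problem, the input is $g$ and $\phi$, and we consider the worlds with generator $g$. In the \emph{global} problem, the input is the set of variables and $\phi$, and we consider all worlds. Global validity expresses that an inference method is correct for every diagram on these variables. The input size includes the dimensions of the symbols, written in unary.

\PAR{Finite Domains}
The class $\sER$ consists of the problems that reduce in polynomial time to the truth of existential sentences over $\mathbb{R}$ described by Boolean circuits. It lies between $\mathsf{NEXP}$ and $\mathsf{EXPSPACE}$~\cite{ZBL}.

\begin{theorem}[Finite domains]
\label{thm:finite}
Let $\calo$ be finite with $|\calo|\ge2$. Then local and global satisfiability are $\sER$-complete. Hardness holds for original formulas and for every fixed generator.
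\end{theorem}

\PAR{Infinite Domains}
For infinite $\calo$, Theorem~\ref{thm:main} places validity in $\Pi^1_1$. This bound is attained.

\begin{theorem}[Infinite domains]
\label{thm:infinite}
Let $\calo$ be countably infinite. Then local and global validity are $\Pi^1_1$-complete. Hardness holds for original formulas $\alpha_1\land\dots\land\alpha_n\to\alpha$ built from term atoms without conditional variables, and for every fixed generator that assigns a probabilistic constant to some variable.
\end{theorem}

We prove these theorems in Appendices~\ref{app:finite} and~\ref{app:infinite}. A $\Pi^1_1$-hard set is not recursively enumerable. Hence no effective finitary repair of $\mathbf{AX}$ or $\mathbf{AX^{CP}}$ is sound and complete for integer-valued data.

\section{Conclusion}

We gave a sound and complete system for StaCL over each countable domain with at least two values, and determined the complexity of the logic for each such domain. Our results do not cover continuous distributions. Also, for a globally valid formula, Theorem~\ref{thm:main} gives one derivation for each generator. We have not constructed a complete calculus whose derivations never refer to a generator.

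\appendix
\section*{Appendix}
The proofs are organized as follows.
\begin{itemize}
\item Appendix~\ref{app:sound} proves the soundness of $\AXO$.
\item Appendix~\ref{app:complete} proves its completeness.
\item Appendix~\ref{app:finite} treats the complexity over finite domains.
\item Appendix~\ref{app:infinite} treats the complexity over infinite domains.
\end{itemize}

\section{Proof of the Soundness of $\AXO$}
\label{app:sound}

\begin{proposition}[Soundness]
\label{prop:sound}
If $\vdash_g\phi$, then $\models_g\phi$.
\end{proposition}

\begin{proof}
We use induction on the derivation. \ax{DG}, \ax{Distr}, \ax{Graph}, \ax{Unfold}, and the second group of axioms follow directly from the semantic clauses. \ax{Rigid} holds because the distribution of a ground term does not depend on the generator. For \ax{Ind}, independence turns the left side into $\mu(A)\mu(C)=\mu(B)\mu(C)$. The other axioms for events hold for any probability measure.

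An auxiliary symbol $h$ does not occur in $g$ or in $\kappa$. So $h(o)$ is independent of $E_o$, and the last equation of \ax{Bayes} says that
\[
\mu(\test{h(o)}{o'})\,\mu(E_o)=\mu(\test{\vec y^{\,g}}{o'}\sqcap E_o).
\]
Distinguishing whether $\mu(E_o)=0$, we see that in every world with generator $g$,
\begin{equation}
\label{eq:bayes}
h=\kappa\text{ holds iff the consequent of \ax{Bayes} holds for all }o,o'.
\end{equation}
In \ax{Subst}, the table of $h$ is consulted exactly once and is independent of all other randomness in the term. If $h=\kappa$ holds, this lookup therefore acts as a new draw from the relevant row of $\kappa$. Hence the replacement preserves the distribution of the term.

For \ax{Cases}, fix $\xi$ and $\calv$. We claim that changing only the measures of the fresh symbols gives a $\xi'$ such that some $\theta\in\Theta$ holds in $(g\pi,\xi')$.
\begin{itemize}
\item For (F1)--(F4), no change is needed.
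\item For (F5), draw the entries of $h$ independently from the rows of $\kappa$ in $(g\pi,\xi)$.
\item For (F6), make $\hat b$ fair.
\item For (F7), give $\hat b$ the ratio of the smaller of $\mu(A),\mu(B)$ to the larger, or any probability if both are zero.
\item For (F8) and (F9), we may assume $\mu(A)>0$. Make the $\hat b_i$ fair and choose $n$ with $2^{-n}\le\mu(A)$, or choose a finite $W$ with $\mu([u\notin W])\le\mu(A)$. Then give $\hat b$ the required ratio.
\end{itemize}
By the premise for $\theta$, the formula $\phi$ holds in $(g,\xi')$. The fresh symbols occur in neither $g$ nor $\phi$, so $\phi$ holds in $(g,\xi)$.
\qed
\end{proof}

\section{Proof of the Completeness of $\AXO$}
\label{app:complete}

Throughout this section, we fix $g$ and $\phi_0$ with $\nvdash_g\phi_0$. We construct a saturated set (Appendix~\ref{sub:sat}), an ordered ring (Appendix~\ref{sub:ring}), an interpretation (Appendix~\ref{sub:real}), and finally a countermodel (Appendix~\ref{sub:truth}).

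\subsection{A Saturated Set of Formulas}
\label{sub:sat}

A formula $\delta$ is \emph{consistent} if $\nvdash_g\neg\delta$. Starting from $\neg\phi_0$, we build a sequence of consistent formulas, each obtained from the previous formula $\delta$ by adding a conjunct. We carry out the following countably many tasks.
\begin{itemize}
\item For each formula $\psi$, add $\psi$ or $\neg\psi$, whichever preserves consistency.
\item For each family with given parameters, each $\pi$, and each finite set $S$ of symbols, choose the fresh symbols outside $S$, $g$, $\delta$, and the parameters. Add $\pi\theta$ for some member $\theta$ such that $\delta\land\pi\theta$ is consistent. There is one, since otherwise \ax{Cases} gives $\vdash_g\neg\delta$.
\end{itemize}
Let $\Delta$ be the set of formulas provably implied by some member of the sequence. Put $\Delta_\pi=\{\psi:\pi\psi\in\Delta\}$.

\begin{proposition}[Saturation]
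\label{prop:sat}
We have $\phi_0\notin\Delta$. For every $\pi$:
\begin{enumerate}
\item $\Delta_\pi$ contains every $\psi$ with $\vdash_{g\pi}\psi$;
\item membership in $\Delta_\pi$ respects $\neg$ and $\land$;
\item $\Delta_\pi$ and $\Delta$ contain the same ground atoms;
\item $\Delta_\pi$ contains a member of every family, for some choice of its fresh symbols outside any prescribed finite set.
\end{enumerate}
\end{proposition}

\begin{proof}
The first assertion, Claim~4, and the case of empty $\pi$ hold by construction. Claim~1 follows by repeated use of \ax{DG}. Claims~2 and~3 follow by induction on $\pi$, because $\Delta_{\pi\iota}=\{\psi:\iota\psi\in\Delta_\pi\}$ and $\Delta_\pi$ contains \ax{Distr} and \ax{Rigid}.
\qed
\end{proof}

\subsection{The Ordered Ring of Probabilities}
\label{sub:ring}

By \ax{Taut} and \ax{Eq}, we may identify an event with the subset of $\Omega$ where it has value $1$. These subsets form a Boolean algebra $\calb$. We write $A\approx B$ if $(A=B)\in\Delta$; this is an equivalence relation on $\calb$. We call $A$ \emph{null} if $A\approx\emptyset$.

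For a finite set $S$ of symbols, let $\calb_S$ be the subalgebra given by the events whose symbols lie in $S$. An event is \emph{outside $S$} if it belongs to some $\calb_T$ with $S\cap T=\emptyset$.

\begin{proposition}[Representation in an ordered ring]
\label{prop:ring}
There are a totally ordered integral domain $R\supseteq\mathbb{Q}$ and a nonnegative, finitely additive map $P:\calb\to R$ with $P(\Omega)=1$ such that:
\begin{enumerate}
\item $P(A)=P(B)$ iff $A\approx B$;
\item $P(A\cap B)=P(A)P(B)$ if $A\in\calb_S$ and $B$ is outside $S$;
\item every element of $R$ has the form $qP(A)$ with $q\in\mathbb{Q}$ and $A\in\calb$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: copies and cells.}
For all $A$ and $S$, there is an $A'\approx A$ outside $S$, which we call a \emph{copy} of $A$. Indeed, (F7) applied to $\Omega$ and $A$ gives $b\notin S$ with $\hat b\approx A$ or $A\cap\hat b\approx\Omega$. In the first case, take $A'=\hat b$. In the second, cancelling $A\cap\hat b$ by \ax{Add} shows that its complement is null. Then $\Omega\setminus A$ is null by \ax{Null}, so $A\approx\Omega$ by \ax{Add}, and we take $A'=\Omega$.

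For all $m$ and $S$, there is a partition of $\Omega$ into $L\ge m$ pairwise equivalent, non-null \emph{cells} $e_1,\dots,e_L$ outside $S$. To see this, start from $\{\Omega\}$ and repeatedly split every cell by a new coin supplied by (F6). If $e\approx e'$ are old cells, then \ax{Ind} gives $e\cap\hat b\approx e'\cap\hat b\approx e'\setminus\hat b$. If one cell were null, then all would be, and \ax{Add} would contradict \ax{NonTriv}.

\smallskip
\emph{Step 2: cancellation.}
Let $M$ be the $\mathbb{Q}$-vector space of functions on $\Omega$ spanned by the indicators $1_A$ with $A\in\calb$. Define $M_S$ likewise from $\calb_S$. Let $N$ be the subspace spanned by all $1_A-1_B$ with $A\approx B$. Put $R=M/N$, and let $P(A)$ be the class of $1_A$. Then $P$ is finitely additive, and $A\approx B$ implies $P(A)=P(B)$.

Conversely, suppose $1_A-1_B\in N$. Clearing denominators and using the symmetry of $\approx$, we obtain
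\[
\textstyle\sum_{i=1}^m1_{A_i}=\sum_{i=1}^m1_{B_i},
\]
where, for some $1\le n\le m$, we have $(A_i,B_i)=(A,B)$ for $i\le n$ and $A_i\approx B_i$ for $i>n$. Choose $S$ such that all these events lie in $\calb_S$. Take at least $m$ cells outside $S$, and put
\begin{equation}
\label{eq:star}
\textstyle A^*=\bigcup_{i\le m}(A_i\cap e_i),\qquad B^*=\bigcup_{i\le m}(B_i\cap e_i).
\end{equation}
Let $D$ be a block of the finite partition generated by the $A_i$ and $B_i$. Then $D\cap A^*$ and $D\cap B^*$ are disjoint unions of the same number of sets of the form $D\cap e_i$. These sets are pairwise equivalent by \ax{Ind}. By \ax{Add}, we get $D\cap A^*\approx D\cap B^*$, and then $A^*\approx B^*$.

For $i>n$, \ax{Ind} gives $A_i\cap e_i\approx B_i\cap e_i$. Cancelling these sets by \ax{Add} leaves $A\cap e\approx B\cap e$, where $e=e_1\cup\dots\cup e_n$. By \ax{Null}, $e$ is not null. So \ax{Ind} gives $A\approx B$. This proves Claim~1. In particular, $P(\Omega)\neq0$.

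\smallskip
\emph{Step 3: multiplication.}
We first show that
\begin{equation}
\label{eq:ideal}
F\in M_S\cap N,\quad G\in M_T,\quad S\cap T=\emptyset\quad\Longrightarrow\quad FG\in N.
\end{equation}
By linearity, we may assume $G=1_C$ with $C\in\calb_T$. Write $F=\sum_iq_i(1_{A_i}-1_{B_i})$ with $A_i\approx B_i$. Choose $S'\supseteq S$ such that all $A_i,B_i$ lie in $\calb_{S'}$, and take a copy $C'$ of $C$ outside $S'$. Then $F1_{C'}\in N$ by \ax{Ind}. Moreover, $F$ is a linear combination of indicators of sets $D\in\calb_S$, and \ax{Ind} gives $D\cap C\approx D\cap C'$ for each of them. Thus $F(1_C-1_{C'})\in N$, and \eqref{eq:ideal} follows.

By Step~1, any two classes in $R$ have representatives $F\in M_S$ and $G\in M_T$ with $S\cap T=\emptyset$. Define their product as the class of $FG$. Suppose $F',G'$ is another such pair. Choose $G''\equiv G\pmod N$ whose symbols are disjoint from those used for $F,G,F',G'$. Then \eqref{eq:ideal} gives
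\[
FG\equiv FG''\equiv F'G''\equiv F'G'\pmod N.
\]
So the product is well defined. Choosing representatives on pairwise disjoint sets of symbols shows that $R$ is a commutative $\mathbb{Q}$-algebra with unit $P(\Omega)$. Claim~2 holds by definition.

\smallskip
\emph{Step 4: order.}
Each of $L$ cells has $P(e_i)=1/L$. Hence, for any $A_1,\dots,A_m$, the event $A^*$ formed as in \eqref{eq:star} satisfies
\begin{equation}
\label{eq:sum}
\textstyle\sum_iP(A_i)=L\,P(A^*).
\end{equation}
Every $r\in R$ can be written as $\frac1n\sum_{i\le m}(P(A_i)-P(B_i))$, and thus as $\frac Ln(P(A^*)-P(B^*))$. By (F7), the last difference equals $P(A^*\setminus\hat b)$ or $-P(B^*\setminus\hat b)$ for some $b$. This proves Claim~3.

Let $R_+$ be the set of nonnegative rational combinations of values of $P$. It is closed under sums, and under products by Step~1 and Claim~2. Claim~3 gives $R=R_+\cup-R_+$. If $\sum_iP(A_i)=0$, then $A^*$ is null by \eqref{eq:sum} and Claim~1. By \ax{Null}, each $A_i\cap e_i$ is then null, so each $P(A_i)=0$. After clearing denominators, this shows $R_+\cap-R_+=\{0\}$. Thus $R_+$ defines a total ring order.

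Finally, suppose $P(A)P(C)=0$. Replacing $C$ with a copy, we may assume that $A$ and $C$ share no symbol. Then $A\cap C\approx\emptyset\cap C$, so $A$ or $C$ is null by \ax{Ind}. By Claim~3, $R$ has no zero divisors.
\qed
\end{proof}

\subsection{Realization by an Interpretation}
\label{sub:real}

\begin{proposition}[Realization]
\label{prop:real}
Let $\mathcal{A}\subseteq\calb$, and assume that $\mathcal{A}$ is finite if $\calo$ is finite. Then there is an interpretation such that $\mu(A)=\mu(B)$ iff $A\approx B$, for all $A,B\in\mathcal{A}$.
\end{proposition}

\begin{proof}
By (F4) and \ax{Ext}, each deterministic symbol $s$ has a table $\tau_s$ such that $P(\test{s(o)}{\tau_s(o)})=1$ for every input $o$.

\smallskip
\emph{Case 1: $\calo$ is finite.}
Choose $S$ with $\mathcal{A}\subseteq\calb_S$. For $s\in S$ and $\tau\in T_s$, the set $\{\omega:\omega_s=\tau\}$ lies in $\calb_{\{s\}}$. Let $p_{s,\tau}$ be its value under $P$. Then $p_{s,\tau}\ge0$ and $\sum_\tau p_{s,\tau}=1$, and $p_{s,\tau_s}=1$ for deterministic $s$. Regarding $A\in\calb_S$ as a subset of the finite set $\prod_{s\in S}T_s$, Proposition~\ref{prop:ring} gives
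\[
\textstyle P(A)=\sum_{\omega\in A}\prod_{s\in S}p_{s,\omega_s}.
\]
Consider the above constraints on the $p_{s,\tau}$ together with, for all $A,B\in\mathcal{A}$, whichever of $P(A)=P(B)$ and $P(A)\neq P(B)$ is true. This is a finite system of polynomial conditions with integer coefficients. It has a solution in the real closure of the ordered fraction field of $R$. All real closed fields satisfy the same first-order sentences~\cite{Tar}, so it has a real solution. This solution defines $\mu_s$ for $s\in S$. We interpret the other symbols arbitrarily.

\smallskip
\emph{Case 2: $\calo$ is infinite.}
By Claim~3 of Proposition~\ref{prop:ring}, every element of $R$ lies between two rationals. Hence $r\mapsto\sup\{q\in\mathbb{Q}:q\le r\}$ is an order-preserving ring homomorphism $R\to\mathbb{R}$. If $A$ is not null, then (F8) gives $P(A)\ge P(A\cap\hat b)=2^{-n}$ for some $n$. By Claim~3 again, the homomorphism is injective. So we may regard $P$ as real-valued.

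Let $u$ be a ground term. Applying (F9) with $A$ one of $L$ cells gives a finite $W$ with $P([u\notin W])\le1/L$. Since $L$ can be arbitrarily large,
\begin{equation}
\label{eq:tight}
\textstyle\sum_oP(\test{u}{o})=1.
\end{equation}

Fix a symbol $s$. For distinct inputs $o_1,\dots,o_n$, equation \eqref{eq:tight} shows that
\[
o'\mapsto P(\test{\tup{s(o_1),\dots,s(o_n)}}{o'})
\]
is a probability distribution. It is supported on the outputs allowed for $s$, since the other events are empty. These distributions are consistent under marginalization. Indeed, by finite additivity, a marginal is pointwise at most the distribution for the shorter list, and both have total mass one. Kolmogorov's extension theorem gives a measure $\mu_s$ on $T_s$ with these marginals. If $s$ is deterministic, $\mu_s$ is the point mass at $\tau_s$, because there are only countably many inputs.

It remains to prove $\mu(A)=P(A)$ for every event $A$. A \emph{cylinder} is a set obtained by prescribing finitely many table entries. By the choice of the $\mu_s$ and Claim~2 of Proposition~\ref{prop:ring}, $\mu$ and $P$ agree on cylinders. Evaluating $A$ consults finitely many entries, and the next entry to be consulted is determined by the previous answers. The possible sequences of answers therefore partition $\Omega$ into countably many cylinders $C$, on each of which $A$ is constant. Since $\mu$ is countably additive, and $P$ is nonnegative and finitely additive,
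\[
\textstyle\mu(A)=\sum_{C\subseteq A}\mu(C)=\sum_{C\subseteq A}P(C)\le P(A).
\]
The same inequality for $\Omega\setminus A$ gives equality.
\qed
\end{proof}

\subsection{Construction of a Countermodel}
\label{sub:truth}

We say that $(\xi,\calv)$ \emph{agrees with $\Delta$} on a set $\Sigma$ of ground atoms if the members of $\Sigma$ that it satisfies are exactly those in $\Delta$.

\begin{proposition}[Reduction to ground atoms]
\label{prop:truth}
For all $\phi$ and $\pi$, there is a set $\Sigma$ of ground atoms, finite if $\calo$ is finite, with the following property. If $(\xi,\calv)$ agrees with $\Delta$ on $\Sigma$, then $\phi$ holds in $(g\pi,\xi)$ iff $\phi\in\Delta_\pi$.
\end{proposition}

\begin{proof}
We use Proposition~\ref{prop:sat} throughout, and take all axioms at the generator $g\pi$.

For a term atom $\alpha$, we use induction on the number of occurrences of conditional variables. If there are none, take $\Sigma=\{\alpha^{g\pi}\}$ and apply \ax{Unfold}. Otherwise, choose an occurrence of some $\kappa$. By (F5), there is an auxiliary $h$ not occurring in $\alpha$ with $(h=\kappa)\in\Delta_\pi$. Let $\alpha'$ replace the chosen occurrence with $h$. By \ax{Subst}, $\alpha\in\Delta_\pi$ iff $\alpha'\in\Delta_\pi$.

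All consequents of \ax{Bayes} for $h$ and $\kappa$ belong to $\Delta_\pi$, and they are Boolean combinations of ground atoms. Let $\Sigma$ consist of these atoms and the set given by the induction hypothesis for $\alpha'$. If $(\xi,\calv)$ agrees with $\Delta$ on $\Sigma$, then $h=\kappa$ holds in $(g\pi,\xi)$ by \eqref{eq:bayes}. Since \ax{Subst} is valid, $\alpha$ and $\alpha'$ have the same truth value there. This proves the claim for $\alpha$.

For a kernel equation, \ax{Fun} and (F3) show that $(f=f')\in\Delta_\pi$ iff $(f(o)=f'(o))\in\Delta_\pi$ for all $o\in\calo^k$. Take the union of the sets for these term atoms. For a causal atom, take $\Sigma=\emptyset$ and apply \ax{Graph}.

The remaining cases follow by induction on $\phi$, for all $\pi$ simultaneously. For Boolean connectives, take unions. For $\iota\psi$, take the set for $\psi$ and $\pi\iota$. If $\calo$ is finite, every set constructed above is finite.
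\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $\Gamma$ is finite and Proposition~\ref{prop:sound} gives soundness, it suffices to falsify $\phi_0$ in a world with generator $g$.

Let $\Sigma$ be given by Proposition~\ref{prop:truth} for $\phi_0$ and the empty string. Let $U$ be the set of terms that are arguments of atoms in $\Sigma$. Apply Proposition~\ref{prop:real} to the event $0$ and the events $\test{u}{o}$ with $u\in U$ and $o\in\calo_\bot^{\dim u}$, obtaining $\xi$. By \ax{Ext} and (F1), terms $u,v\in U$ of equal dimension have the same distribution under $\xi$ iff $(u=v)\in\Delta$. By \ax{Pos} and (F2), for $u\in U$, the atom $\pos(u)$ holds iff it belongs to $\Delta$.

Let $\calv(\eta)$ consist of the tuples of distributions of $u_1,\dots,u_n$ for which $\eta(u_1,\dots,u_n)\in\Sigma\cap\Delta$. All these atoms are then true. Conversely, let $\eta(v_1,\dots,v_n)\in\Sigma$ be true. Then there is $\eta(u_1,\dots,u_n)\in\Sigma\cap\Delta$ with $(u_i=v_i)\in\Delta$ for all $i$. By \ax{Cong}, $\eta(v_1,\dots,v_n)\in\Delta$.

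Thus $(\xi,\calv)$ agrees with $\Delta$ on $\Sigma$. Since $\phi_0\notin\Delta$, it is false in $(g,\xi)$.

If $\calo$ is finite, each rule has finitely many premises and each side condition is decidable. This gives the last assertion of the theorem.
\qed
\end{proof}

\section{Proof of the Complexity over Finite Domains}
\label{app:finite}

In this section, $\calo$ is finite. Theorem~\ref{thm:finite} follows from the two propositions below.

\subsection{Upper Bound}

A problem belongs to $\sER$ iff a nondeterministic real RAM accepts it in time $2^{\mathrm{poly}(n)}$ \cite[Lemma~2]{BDLZ}. Such a machine can guess words and real numbers, and it performs exact arithmetic and comparisons.

\begin{proposition}[Membership]
Local and global satisfiability belong to $\sER$.
\end{proposition}

\begin{proof}
Consider a local instance $(g,\phi)$ of size $n$. Each occurrence of an atom is evaluated at a generator $g'$ determined by the modalities around it. Expand each kernel equation into its exponentially many term equations. For each resulting term atom, list its arguments, and also the term $\tup{\vec y,\vec z,\vec x,\vec d}$ for every $\vec y|_{\vec z,\vec x=\vec d}$ occurring in it. Let $\vec p$ be the vector of the probabilities of all values of the listed terms, each taken at its generator $g'$. Its length is $K\le2^{\mathrm{poly}(n)}$. It determines all relevant rows of conditional variables and, together with $\calv$, the truth of $\phi$.

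A symbol $s$ can have doubly exponentially many tables, so we first shrink the support of $\mu_s$. Hold fixed the numerical rows of the conditional variables and the measures of all other symbols. Then $\vec p$ is a linear function of $\mu_s$. By Carath\'eodory's theorem, some measure supported on at most $K+1$ tables gives the same vector. The terms $\tup{\vec y,\vec z,\vec x,\vec d}$ contain no conditional variables, and their distributions are preserved. So the actual rows under the new interpretation equal the rows that we held fixed, and the actual vector $\vec p$ is unchanged. We apply this in turn to each non-deterministic symbol of $g$ and $\phi$.

The machine guesses at most $K+1$ tables with real weights for each of the at most $n$ symbols, using one table for a deterministic symbol. It checks that the weights form distributions. It then computes the rows, and after them $\vec p$, by summing over at most $(K+1)^n$ choices of tables and over the $2^{\mathrm{poly}(n)}$ outcomes of the conditional draws in each term. Finally, it guesses truth values for the occurrences of $\eta$-atoms, checks that occurrences of the same predicate with equal argument distributions get equal values, and evaluates $\phi$. This takes time $2^{\mathrm{poly}(n)}$.

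For the global problem, it suffices to show that a generator of polynomial size can be guessed. Suppose $g(x)=f(v_1,\dots,v_k)$, where $f$ does not occur in $\phi$. Merge repeated arguments, and delete the constants that do not occur in $\phi$. Replace $f$ with a new probabilistic symbol whose table is obtained from the table of $f$ by identifying the merged arguments and inserting the values of the deleted constants. Do this for every such $x$. Each absorbed probabilistic symbol occurs nowhere else, so the symbols of the new generator and of $\phi$ are still independent. Under every string of interventions in $\phi$, the diagram is unchanged, and so is the joint distribution of the variables and the tables of the symbols of $\phi$. Hence the truth of $\phi$ is preserved. Up to renaming symbols that do not occur in $\phi$, the new generator has polynomial size.
\qed
\end{proof}

\subsection{Lower Bound}

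The following problem is $\sER$-complete \cite[Lemma~6.4]{ZBL}. Given Boolean circuits $C_0,\dots,C_6:\{0,1\}^m\to\{0,1\}^k$, decide whether there are reals $X_i\in[-\frac18,\frac18]$, for $i\in\{0,1\}^k$, such that for all $j\in\{0,1\}^m$,
\begin{equation}
\label{eq:etr}
X_{C_0(j)}=\tfrac18,\quad X_{C_1(j)}+X_{C_2(j)}=X_{C_3(j)},\quad X_{C_4(j)}X_{C_5(j)}=X_{C_6(j)}.
\end{equation}

\begin{proposition}[Hardness]
Satisfiability is $\sER$-hard for original formulas without variables. The truth of such a formula does not depend on the generator.
\end{proposition}

\begin{proof}
We build a conjunction. Take $m+4$ coins on distinct constants and assert that they are fair. Let $J$ be the tuple of the first $m$ coins, and call the others $e_1,\dots,e_4$.

We may assume that the circuits consist of NAND gates. For an input node $\gamma$, let $t_\gamma$ be the corresponding coin of $J$. For a gate $\gamma$ with inputs $\beta,\beta'$, let $t_\gamma$ be $s_\gamma(J)$ for a new deterministic symbol $s_\gamma$, and assert
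\[
\test{t_\gamma}{\ite(\tup{t_\beta,t_{\beta'}},\tup{1,1},0,1)}=1.
\]
Since $J$ is uniform on $\{0,1\}^m$, these conjuncts say exactly that each $s_\gamma$ computes its gate on $\{0,1\}^m$. Let $u_r$ be the tuple of terms for the outputs of $C_r$.

Take probabilistic symbols $f,f'$ with input dimension $k$ and output dimension one, and assert $f=f'$. Write $F(u)$ for $\test{f(u)}{1}$ and $F'(u)$ for $\test{f'(u)}{1}$. The \emph{bias} of a random bit is one minus twice the probability that it equals $1$. Let $8X_i$ be the bias of $F(i)$, which is also that of $F'(i)$. The numbers $X_i$ can be chosen freely in $[-\frac18,\frac18]$.

Write $v\sim v'$ for $\tup{J,v}=\tup{J,v'}$. For bits, this says that the biases agree given each value of $J$. With $\oplus$ denoting exclusive or, assert
\begin{gather*}
F(u_0)\sim0,\qquad\ite(e_1,1,F(u_1),F(u_2))\sim\ite(e_1,1,F(u_3),e_2),\\
\ite(e_1\sqcap e_2\sqcap e_3,\,1,\,F(u_4)\oplus F'(u_5),\,e_4)\sim F(u_6).
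\end{gather*}
Mixing averages biases, and the exclusive or of independent bits multiplies them. Given $J=j$, the three conjuncts therefore say
\begin{gather*}
8X_{C_0(j)}=1,\qquad4X_{C_1(j)}+4X_{C_2(j)}=4X_{C_3(j)},\\
8X_{C_4(j)}X_{C_5(j)}=8X_{C_6(j)}.
\end{gather*}
So the conjunction, which has polynomial size, is satisfiable iff \eqref{eq:etr} is solvable.

To make the formula original, first express the comparisons of pairs by nested one-dimensional uses of $\ite$. The nesting depth is bounded, so the size grows by a constant factor. Replace each name $o\in\calo$ with a new deterministic constant $d_o$, and $\ite$ with a new deterministic symbol of input dimension four. Assert that the $d_o$, for $o\in\calo$, are pairwise different, and add the $|\calo|^4$ equations that give the table of $\ite$ on them. Any model of the result becomes a model of the earlier formula after a permutation of $\calo$. The converse is immediate.
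\qed
\end{proof}

\section{Proof of the Complexity over Infinite Domains}
\label{app:infinite}

In this section, $\calo=\mathbb{N}$. The only dynamical fact we need is a discrete form of Poincar\'e recurrence.

\begin{proposition}[Invariant distributions]
\label{prop:rec}
A map $\rho:\mathbb{N}\to\mathbb{N}$ preserves some distribution of full support iff every point is periodic under $\rho$.
\end{proposition}

\begin{proof}
If $o$ is not periodic, then the sets $\rho^{-n}(\{o\})$, for $n\ge0$, are pairwise disjoint. An invariant distribution gives them all the same mass, which must be zero. If every point is periodic, then $\mathbb{N}$ is a disjoint union of finite cycles. Give the cycles positive masses that sum to one, and spread each mass uniformly over its cycle.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:infinite}]
\emph{Upper bound.}
By Theorem~\ref{thm:main}, $\models_g\phi$ holds iff $(g,\phi)$ belongs to every set of judgments that contains the axioms and is closed under the rules. This closure condition is arithmetical. Indeed, each instance of \ax{Cases} is specified by finite data from which its premises can be enumerated, and a failure of the side condition of \ax{Taut} is witnessed by finitely many table entries. So local validity is in $\Pi^1_1$. Quantifying over the countably many generators gives the same bound for global validity.

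\smallskip
\emph{The reduction.}
Well-foundedness of a tree $T\subseteq\mathbb{N}^{<\omega}$, given by a primitive recursive definition of its characteristic function $t$, is $\Pi^1_1$-hard \cite[Ch.~16]{Rog}. Identify sequences with numbers by a standard primitive recursive bijection that sends the empty sequence to $0$. Let $\mathit{ch}$ be a primitive recursive function such that $\mathit{ch}(\sigma,0),\mathit{ch}(\sigma,1),\dots$ lists the one-element extensions of $\sigma$, each infinitely often.

We use deterministic symbols $\mathsf{0}$ and $\mathsf{S}$ for zero and successor, and deterministic symbols for $t$, $\mathit{ch}$, and the functions in their definitions. With further deterministic symbols $a,k,l,q,r,\rho$, let $\mathcal{E}$ consist of the primitive recursive defining identities and the following identities in the unknowns $\sigma,n$:
\begin{align}
a(\sigma)&=l(t(\sigma),\sigma),& l(\mathsf{0},\sigma)&=\mathsf{0},\label{eq:leaf}\\
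\rho(q(\sigma,n))&=k(a(\mathit{ch}(\sigma,n)),\sigma,n),& k(\mathsf{0},\sigma,n)&=q(\sigma,\mathsf{S}n),\label{eq:step}\\
r(q(\sigma,\mathsf{0}))&=a(\sigma),& r(q(\sigma,\mathsf{S}n))&=\mathsf{0}.\label{eq:return}
\end{align}
Fix a variable $x$, and take distinct probabilistic constants $c_1,\dots,c_m$, one for each unknown in $\mathcal{E}$. Let $\Gamma_T$ consist of $\pos(x)$, the equations $c_i=x$ for $i\le m$, the equation $\rho(c_1)=c_1$, and the atom
\[
\tup{w(\vec c),w'(\vec c)}=\tup{w(\vec c),w(\vec c)}
\]
for each identity $w=w'$ of $\mathcal{E}$. Let $\phi_T$ be $\bigwedge\Gamma_T\to a(\mathsf{0})=\mathsf{0}$.

If $\pos(x)$ and all $c_i=x$ hold, then $\vec c$ has full support on $\calo^m$. The displayed atom then says exactly that $w=w'$ holds identically on $\calo$.

\smallskip
\emph{If $T$ is well-founded, then $\phi_T$ holds in every world.}
Take a world satisfying $\Gamma_T$. The identities $\mathcal{E}$ hold, and every point is periodic under $\rho$ by Proposition~\ref{prop:rec}. In this paragraph, a number $n$ stands for the value of the numeral $\mathsf{S}^n\mathsf{0}$. By their defining identities, $t$ and $\mathit{ch}$ take the intended values at numerals.

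We prove $a(\sigma)=\mathsf{0}$ for all sequences $\sigma$. For $\sigma\notin T$, this follows from \eqref{eq:leaf}. For $\sigma\in T$, well-founded induction lets us assume $a(\mathit{ch}(\sigma,n))=\mathsf{0}$ for all $n$. By \eqref{eq:step}, $\rho(q(\sigma,n))=q(\sigma,n+1)$ for all $n$. Since $q(\sigma,0)$ is periodic, it equals $q(\sigma,n+1)$ for some $n$. Applying $r$ and \eqref{eq:return} gives $a(\sigma)=\mathsf{0}$. In particular, $a(\mathsf{0})=\mathsf{0}$.

\smallskip
\emph{If $T$ has an infinite branch, then $\phi_T$ can be falsified.}
Let $g$ be a generator with $g(x)=c$ for a probabilistic constant $c$, and choose the symbols of $\phi_T$ outside $g$. Interpret $\mathsf{0}$, $\mathsf{S}$, and the primitive recursive symbols in the standard way. Call $\sigma$ \emph{live} if it lies on an infinite branch of $T$, and let $a$ be the indicator of the live sequences. Let $q$ map the pairs $(\sigma,n)$ with live $\sigma$ injectively to positive numbers, and all other pairs to $0$. Let $r$ be the indicator of $\{q(\sigma,0):\sigma\text{ live}\}$. Then \eqref{eq:return} holds.

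For live $\sigma$, there are infinitely many $n$ such that $\mathit{ch}(\sigma,n)$ is live. Cutting $\mathbb{N}$ immediately after each such $n$ partitions it into finite intervals. For each interval $[i,j]$, let $\rho$ act as the cycle
\[
q(\sigma,i)\mapsto q(\sigma,i+1)\mapsto\dots\mapsto q(\sigma,j)\mapsto q(\sigma,i).
\]
Let $\rho$ fix all other numbers, including $0$. Then $\rho(q(\sigma,n))=q(\sigma,n+1)$ whenever $\mathit{ch}(\sigma,n)$ is not live. Put $l(0,\sigma)=0$ and $k(0,\sigma,n)=q(\sigma,n+1)$. For $i\neq0$, put $l(i,\sigma)=a(\sigma)$ and $k(i,\sigma,n)=\rho(q(\sigma,n))$. Then \eqref{eq:leaf} and \eqref{eq:step} hold.

Every point is periodic under $\rho$. By Proposition~\ref{prop:rec}, we can give $c,c_1,\dots,c_m$ a common $\rho$-invariant distribution of full support. The resulting world satisfies $\Gamma_T$. The empty sequence is live, so $a(0)=1$ and $\phi_T$ is false.

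Thus $T$ is well-founded iff $\models_g\phi_T$, and also iff $\phi_T$ is globally valid. The formula $\phi_T$ is computable from the definition of $T$ and has the form required in the theorem.
\qed
\end{proof}

\end{document}
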